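# How Many Levels Does Episodic Human Feedback Need? Minimax Regret with Heterogeneous Raters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a reward function is hard to write down, an agent can learn from a score that a person assigns to each episode. Such scores are quantized, and they usually come from many people who disagree. We determine what the quantization costs. Each episode is scored by a fresh rater from an arbitrary population. The rater's utility is linear in $d$ trajectory features, bounded by $B$, perturbed by logistic noise, and reported on a $K$-level scale. For fixed $B$, we prove that the minimax regret for average utility over $N$ episodes, optimized over all scales, is
$$\min\big\{N,\ d\sqrt N+\sqrt d\,e^{-\gamma K}N\big\}$$
up to a factor $N^{o(1)}$. Here $\gamma\approx\pi^2/(B+\ln 4)$ is an explicit ratio of elliptic integrals. Consequently, about $\gamma^{-1}\ln(\sqrt d/\varepsilon)$ levels are necessary and sufficient for average regret $\varepsilon$ with polynomially many episodes. An explicit scale attains the upper bound, with polynomial dependence on $B$.

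## 1 INTRODUCTION

In many applications of reinforcement learning (RL), nobody can assign a reward to each step, but a person can judge a finished episode. Chatterji et al. (2021) analyzed this setting with a binary judgment. Elahi et al. (2025) replaced it with a score in $\{0,\dots,K-1\}$, on the grounds that a score carries more information. They left two questions open: how quantizing a continuous reward affects the optimality of the learned policy, and how to handle a misspecified feedback model.

Existing guarantees do not explain what the extra levels buy. If one correctly specified model generates all the feedback, two levels already give $\sqrt N$ regret. In practice, scores are pooled over people with different tastes, so any single-rater model is misspecified. Quantization then causes an error that more data cannot remove, because populations with different average utilities can produce identically distributed scores.

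We answer the quantization question under this form of misspecification. Our contributions are the following.

- **An optimal scale.** We construct $K$ levels whose decoded score has bias at most $(B+6)^2e^{-\gamma(K-1/2)}$ for every rater. With $O((B+1)\ln N)$ levels, an optimistic algorithm has regret $\tilde O(\mathrm{poly}(B)\,d\sqrt N)$ against every population. It needs no eigenvalue condition, and unknown transitions cost only an additive term (Theorem 1).
- **The minimax regret.** We prove a lower bound for all scales and all learners that matches in $N$, $d$ and $K$ simultaneously, including the constant $\gamma$ in the exponent (Theorem 2).
- **A sharp threshold.** The number of levels must grow with the dimension. Below $(\ln d)/(2\gamma)$ levels, regret stays linear for any polynomial number of episodes. This holds even if 99% of the raters agree on every utility difference (Corollary 1).

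## 2 RELATED WORK

Efroni et al. (2021) study RL with a real-valued signal at the end of each episode. Chatterji et al. (2021) treat logistic labels, and Elahi et al. (2025) treat softmax scores. The latter bound is exponential in $B$ and requires an eigenvalue condition on the collected data. For multinomial logistic bandits, Boudart et al. (2025) obtain a leading term proportional to $d\sqrt{KN}$, with the exponential constant confined to a lower-order term. The three analyses of categorical feedback all assume that one parameter generates every label.

With heterogeneous raters, binary comparisons do not identify average utility (Siththaranjan et al., 2024). Gölz et al. (2025) determine the resulting multiplicative loss, and Aiyer and Shao (2026) ask how many repeated comparisons per user recover the ranking by average utility. Afsharrad et al. (2026) fit reward models to graded feedback by ordinal regression. We know of no earlier bound that gives the loss as a function of the number of levels and the feature dimension.

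Our proofs borrow several ideas. A uniform error $\varepsilon$ in a linear bandit costs about $\varepsilon\sqrt d$ per round, as shown with nearly orthogonal features (Du et al., 2020; Lattimore et al., 2020). That lower bound chooses the error freely, whereas our error must be produced by raters who all obey the model. Chen et al. (2021) hide an optimal action behind a nonpolynomial link by using distributions with matching lower-order marginals, and our parity construction uses the same idea. The exponential rate of rational approximation to functions such as the logarithm is due to Gonchar (1978). Hale et al. (2008) combine quadrature with elliptic conformal maps. Our main new step shows that a population can amplify the error of the best rational approximation by $d^{1/2-o(1)}$, whatever the thresholds are.

## 3 PRELIMINARIES

An episodic Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathbb P,H,\rho)$ has finite state and action sets, transition kernel $\mathbb P$, horizon $H$, and a known initial distribution $\rho$. Each trajectory $\tau$ has a known feature vector $\phi(\tau)\in\mathbb R^d$. Features need not be additive over steps, so policies may depend on history. Write $\sigma(u)=1/(1+e^{-u})$.

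**Assumption 1 (Population of raters).** A rater is a vector $\mathbf w\in\mathbb R^d$ with $|\mathbf w^\top\phi(\tau)|\le B$ for all $\tau$, where $B>0$ is known. Each episode is scored by an independent draw from an unknown distribution $\nu$ over raters.

**Assumption 2 (Quantized feedback).** A $K$-level scale is a list of known thresholds $b_1\le\dots\le b_{K-1}$, fixed before learning starts. A rater with utility $u=\mathbf w^\top\phi(\tau)$ reports
$$y=\#\{i:\ u+\xi>b_i\},$$
where $\xi$ is independent standard logistic noise. Thus $P(y\ge i\mid u)=\sigma(u-b_i)$.

This is the ordered logit model (McCullagh, 1980) with arbitrary random coefficients. With one rater, $K=2$ and $b_1=0$, it is the logistic model of Chatterji et al. (2021). For $K>2$ it differs from the softmax model, because the levels quantize a single continuous reward.

The reward of a trajectory is its average utility,
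$$R(\tau)=\mathbb E_{\mathbf w\sim\nu}[\mathbf w^\top\phi(\tau)]=\bar{\mathbf w}^\top\phi(\tau).$$
Let $V^\pi=\mathbb E^\pi[R(\tau)]$. The learner sees only trajectories and scores, and its regret is
$$\mathcal{CR}(N)=\sum_{n=1}^N\Big(\max_\pi V^\pi-V^{\pi^{(n)}}\Big).$$
With transitions known to the learner, the minimax regret is
$$\mathcal R^\star(N,d,K)=\sup_{\text{MDP},\,\phi}\ \inf_{\text{scale, learner}}\ \sup_\nu\ \mathbb E[\mathcal{CR}(N)].$$
Throughout, $N,d,K\ge2$. Let $I(\kappa)=\int_0^1[(1-s^2)(1-\kappa^2s^2)]^{-1/2}ds$, and define
$$\gamma=\pi\,\frac{I(\operatorname{sech}(B/2))}{I(\tanh(B/2))},\qquad \mu=\frac\gamma2 .$$
For $\kappa^2+\kappa'^2=1$, the standard bounds on the Grötzsch modulus are $\ln\frac{1+\kappa}{\kappa'}<\frac{\pi I(\kappa)}{2I(\kappa')}<\ln\frac{2(1+\kappa)}{\kappa'}$ (Lehto and Virtanen, 1973). Taking $\kappa=\tanh(B/2)$ gives
$$\frac{\pi^2}{B+\ln4}<\gamma<\frac{\pi^2}{B}.\tag{1}$$

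## 4 LEARNING FROM THE SCORES OF A POPULATION

We first design a scale and an algorithm, and then show that neither can be substantially improved. All proofs are in the supplementary material.

### 4.1 Algorithm Design and Analysis

We want numerical values $g(0),\dots,g(K-1)$ for the levels such that $\mathbb E[g(y)\mid u]\approx u$ on all of $[-B,B]$. Averaging over raters then gives $\mathbb E[g(y)\mid\tau]\approx R(\tau)$ for every population. The following change of variables diagonalizes this approximation problem.

**Lemma 1.** There are increasing homeomorphisms $\vartheta:[-B,B]\to[0,\pi]$ and $\theta:\mathbb R\to(0,\pi)$, with $\theta'(b)$ proportional to $(\cosh B+\cosh b)^{-1/2}$, and a function $a_0$, such that for all $u\in[-B,B]$ and $b\in\mathbb R$,
$$\sigma(u-b)=a_0(b)-2\theta'(b)\sum_{j\ge1}\frac{\sin(j\theta(b))\cos(j\vartheta(u))}{\sinh(j\mu)}.$$

Let $x_1>\dots>x_{K-1}$ and $\lambda_1,\dots,\lambda_{K-1}$ be the nodes and weights of Gauss–Legendre quadrature on $[-1,1]$. Define the scale and its decoder by
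$$\cos\theta(b_i)=x_i,\qquad g(i)-g(i-1)=\frac{\lambda_i}{\theta'(b_i)\sin\theta(b_i)}.\tag{2}$$

**Lemma 2.** For a suitable $g(0)$, the scale (2) satisfies
$$\sup_{|u|\le B}\big|\mathbb E[g(y)\mid u]-u\big|\le\varepsilon_K:=(B+6)^2e^{-\gamma(K-1/2)}.$$
The decoder is increasing, and $g(K-1)-g(0)\le G:=(B+4)(2+4\ln K)$.

Algorithm 1 applies optimistic least squares to the decoded scores. Its confidence radius is enlarged to cover the bias, as is standard under misspecification (Lattimore et al., 2020).

We first normalize the features. Restrict to their span, and take as a basis feature vectors of maximal absolute determinant. By Cramer's rule, $\|\phi(\tau)\|_\infty\le1$. Each coordinate of $\bar{\mathbf w}$ is now the reward of a trajectory, so $\|\bar{\mathbf w}\|_\infty\le B$. Set
$$\beta=B\sqrt d+\tfrac G2\sqrt{(d+2)\ln(1+N)}+\varepsilon_K\sqrt N,\qquad \iota=2\sqrt{|\mathcal S|\ln(2|\mathcal S||\mathcal A|HN)}.$$

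If the transitions are known, let $\mathcal P_n=\{\mathbb P\}$. Otherwise, let $m_n(s,a)$ count the visits to $(s,a)$ before episode $n$. Let $\mathcal P_n$ contain the kernels whose row $(s,a)$ is within $\ell_1$ distance $\iota/\sqrt{m_n(s,a)}$ of the empirical row, with unvisited rows unconstrained.

> **Algorithm 1: Optimism with decoded scores.** Fix the scale (2). For $n=1,\dots,N$:
>
> 1. With $\phi_i=\phi(\tau^{(i)})$, compute $\Sigma_n=\mathrm{Id}+\sum_{i<n}\phi_i\phi_i^\top$ and $\widehat{\mathbf w}_n=\Sigma_n^{-1}\sum_{i<n}g(y^{(i)})\phi_i$.
> 2. Let $\overline R_n(\tau)$ be $\widehat{\mathbf w}_n^\top\phi(\tau)+\beta\|\phi(\tau)\|_{\Sigma_n^{-1}}$, clipped to $[-B,B]$.
> 3. Choose $(\pi^{(n)},\mathbb P_n)$ to maximize $\mathbb E^{\pi,\mathbb P'}[\overline R_n(\tau)]$ over policies $\pi$ and kernels $\mathbb P'\in\mathcal P_n$.
> 4. Run $\pi^{(n)}$, and observe $\tau^{(n)}$ and $y^{(n)}$.

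**Theorem 1.** Under Assumptions 1 and 2, with known transitions, Algorithm 1 satisfies
$$\mathbb E[\mathcal{CR}(N)]\le2\beta\sqrt{2dN\ln(1+N)}+4B=\tilde O\big((B+1)\,d\sqrt N+\varepsilon_K\sqrt d\,N\big).$$
With unknown transitions, the bound increases by $6B\iota\sqrt{|\mathcal S||\mathcal A|HN}+4B|\mathcal S||\mathcal A|H$.

By (1), any $K\ge\frac12+\frac{(B+\ln4)\ln N}{2\pi^2}$ makes the first bound $\tilde O((B+1)^2d\sqrt N)$. This guarantee is statistical. Like the algorithm analyzed by Elahi et al. (2025), Step 3 optimizes over history-dependent policies and need not be computationally efficient.

### 4.2 A Matching Lower Bound

A learner can use the whole distribution of scores, so the bias of one decoder does not give a lower bound. Let $q(u)\in\mathbb R^K$ be the distribution of $y$ given $u$. Let $\mathcal V=\{g^\top q:g\in\mathbb R^K\}$, viewed as a space of functions on $[-B,B]$. For $L\ge2$, define
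$$\Delta_a^L\psi(b)=\sum_{j=0}^L(-1)^{L-j}\binom Lj\psi(b+ja),\qquad \omega_L(\psi)=\sup_{-B\le b\le b+La\le B}|\Delta_a^L\psi(b)|.$$
Write $\operatorname{osc}\psi=\max\psi-\min\psi$. Let $\Lambda_L(q)$ be the least constant such that $\operatorname{osc}\psi\le\Lambda_L(q)\,\omega_L(\psi)$ for all $\psi\in\mathcal V$. This constant is large when some decoder closely imitates a nonconstant polynomial of degree below $L$.

**Lemma 3.** For every $B$ and $L\ge2$ there is a constant $C_{B,L}$ such that every $K$-level scale satisfies
$$\Lambda_L(q)\le C_{B,L}\,K^Le^{\gamma K}.$$

The exponent does not depend on $L$, which is what makes the final bound sharp. The next lemma converts $\Lambda_L$ into regret. It holds for any continuous feedback law $q$.

**Lemma 4.** Let $L\ge2$, $k\ge1$ and $d\ge(eL)^k$. There is an MDP with one state, two actions, horizon $Lk$ and $d$-dimensional features with the following property. Suppose that $\eta,r\in(0,\frac12]$ and $h\in(0,\frac B2]$ satisfy
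$$(2k+2)^L\,\Lambda_L(q)\,h\,r^k\le\eta B\qquad\text{and}\qquad 4N\le e^{r^2Lk/2}.\tag{3}$$
Then for every learner, some population forces $\mathbb E[\mathcal{CR}(N)]\ge hN/8$. In that population, a fraction $1-\eta$ of the raters have utilities that differ only by additive constants.

In the construction, the majority strongly prefers a hidden trajectory. Its scores elsewhere carry a faint signal about where that trajectory is. A minority with constant average utility cancels this signal exactly, at all $K$ levels at once.

**Theorem 2 (Minimax regret).** Let
$$\Psi=\min\big\{N,\ d\sqrt N+\sqrt d\,e^{-\gamma K}N\big\}.$$
For every $B>0$ and $\zeta>0$ there are positive constants $c_{B,\zeta}$ and $C_B$ such that, for all $N,d,K\ge2$,
$$c_{B,\zeta}\,N^{-\zeta}\,\Psi\ \le\ \mathcal R^\star(N,d,K)\ \le\ C_B(\ln N)^2\,\Psi .$$

Each extra level therefore divides the quantization term by $e^\gamma$. For $B=3$, this factor is about $9.5$.

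**Corollary 1 (Number of levels).** Fix $B$ and let $d\to\infty$.

(a) Fix $a>0$ and $p>2+2a$, and put $\varepsilon=d^{-a}$ and $N=\lceil d^p\rceil$. The least $K$ with $\mathcal R^\star(N,d,K)\le\varepsilon N$ is
$$(1+o(1))\,\gamma^{-1}\ln(\sqrt d/\varepsilon).$$

(b) Fix $\delta,p>0$ and $\eta\in(0,\frac12]$. If $K\le(1-\delta)\frac{\ln d}{2\gamma}$, $N\le d^p$ and $d$ is large enough, then $\mathcal R^\star(N,d,K)\ge BN/16$. This remains true when a fraction $1-\eta$ of the raters agree on all utility differences.

**Remark.** The difficulty in (b) also arises when the goal is the expected score, as in Elahi et al. (2025). Under any strictly increasing labeling of the levels, the hidden trajectory has a higher expected score than the uninformative trajectories that the learner keeps playing; see (8).

## 5 CONCLUSION AND FUTURE WORK

When episodes are scored by a heterogeneous population, the worst-case cost of a $K$-level scale is essentially $\sqrt d\,e^{-\gamma K}$ per episode. Logarithmically many levels recover the $d\sqrt N$ rate of real-valued feedback, and no fixed number of levels works in all dimensions.

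Our lower bound treats $B$ as fixed and leaves a factor $N^{o(1)}$. The model assumes logistic noise, fixed thresholds known to the learner, and one score per rater. Finding the analogous law for other noise distributions, for unknown thresholds, or for several scores per rater remains open.

## A SUPPLEMENTARY MATERIAL

### A.1 Proof of Lemma 1

Let $\kappa=\tanh(B/2)$. The map $u\mapsto\tanh(u/2)/\kappa$ sends the strip $0<\operatorname{Im}u<\pi$ conformally onto the upper half-plane. By the Schwarz–Christoffel formula,
$$z(u)=\frac\pi2+\frac{\pi}{2I(\kappa)}\int_0^{\tanh(u/2)/\kappa}\frac{ds}{\sqrt{(1-s^2)(1-\kappa^2s^2)}}$$
maps the strip onto the rectangle $(0,\pi)\times(0,\mu)$. The boundary points $-B,B,+\infty,-\infty$ go to the corners $0,\pi,\pi+\mathrm i\mu,\mathrm i\mu$. Differentiating shows that $z'(u)$ is proportional to $(\cosh B-\cosh u)^{-1/2}$.

Define $\vartheta(u)=z(u)$ on $[-B,B]$, and define $\theta$ by $z(b+\mathrm i\pi)=\theta(b)+\mathrm i\mu$. Then $\theta'$ has the stated form.

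Fix $b$ and let $F(z)=\sigma(u(z)-b)$, which is holomorphic in the rectangle. On the boundary, $F$ is real and continuous except at $z_0=\theta(b)+\mathrm i\mu$. Since $\sigma$ has a simple pole with residue $1$ at $\mathrm i\pi$, the function $F$ has a simple pole with residue $\theta'(b)$ at $z_0$.

Reflection in the four sides extends $F$ to an even meromorphic function with periods $2\pi$ and $2\mathrm i\mu$. The corners are removable because $F$ is bounded near them. The only poles in $[-\pi,\pi]\times[0,2\mu]$ are $\pm\theta(b)+\mathrm i\mu$, with residues $\pm\theta'(b)$.

For $j\ge1$, integrate $F(z)e^{\mathrm ijz}$ around this period rectangle. The vertical sides cancel, leaving
$$(1-e^{-2j\mu})\int_{-\pi}^{\pi}F(x)e^{\mathrm ijx}dx=-4\pi\,\theta'(b)\,e^{-j\mu}\sin(j\theta(b)).$$
So the $j$th cosine coefficient of $F$ is $-2\theta'(b)\sin(j\theta(b))/\sinh(j\mu)$. On the real line $F$ is even, periodic and analytic, so it equals its cosine series. ∎

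**A consequence used twice below.** Let $\psi(u)=c_0+\sum_ic_i\sigma(u-b_i)$, and let $P$ be a real polynomial. The map $J\mapsto\mathbb E[J(\cdot-\xi)]$ on polynomials is triangular with unit diagonal. Hence there is a polynomial $J$, of the same degree as $P'$, with $\mathbb E[J(u-\xi)]=P'(u)$. Equivalently,
$$P(u)-P(0)=\int_{\mathbb R}J(b)\,[\sigma(u-b)-\sigma(-b)]\,db.$$
For bounded continuous $T$, define
$$\mathcal L(T)=\sum_ic_i\theta'(b_i)T(\theta(b_i))-\int_{\mathbb R}J(b)T(\theta(b))\theta'(b)\,db.$$
Since $\int|J|\theta'<\infty$, we may integrate Lemma 1 term by term. This gives
$$\psi(u)-P(u)=\text{const}-2\sum_{j\ge1}\frac{\mathcal L(\sin j\,\cdot)}{\sinh(j\mu)}\cos(j\vartheta(u)).\tag{4}$$

### A.2 Proof of Lemma 2

Put $m=K-1$ and $c_i=g(i)-g(i-1)>0$. Then $\mathbb E[g(y)\mid u]=g(0)+\sum_ic_i\sigma(u-b_i)$. Apply (4) with $P(u)=u$ and $J=1$, and choose $g(0)$ so that the constant vanishes.

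**Bias.** Write $\sin jt=\sin t\;U_{j-1}(\cos t)$, where $U_{j-1}$ is a polynomial of degree $j-1$. By (2),
$$\mathcal L(\sin j\,\cdot)=\sum_i\lambda_iU_{j-1}(x_i)-\int_{-1}^1U_{j-1}(x)\,dx.$$
Gauss quadrature is exact up to degree $2m-1$, so this vanishes for $j\le2m$.

Gauss quadrature also underestimates the integral of every even power of $x$, because its $2m$th derivative is nonnegative. The series of $(1-x^2)^{-1/2}$ has nonnegative coefficients, so $\sum_i\lambda_i(1-x_i^2)^{-1/2}\le\pi$. For $j\ge2m+1$ we therefore have $|\mathcal L(\sin j\,\cdot)|\le\pi+2/j<4$. The bias is at most
$$8\sum_{j\ge2K-1}\frac1{\sinh(j\mu)}\le\frac{16\,e^{-(2K-1)\mu}}{(1-e^{-\mu})^2}\le16\Big(1+\frac2\gamma\Big)^2e^{-\gamma(K-1/2)}\le\varepsilon_K,$$
where the last step uses (1).

**Range.** Let $b\ge0$ and $M=\max\{b,B\}$. The ratio $\theta'(v)/\theta'(b)$ is at most $1$ for $b\le v\le M$, and at most $2e^{-(v-M)/2}$ for $v\ge M$. Hence
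$$\sin\theta(b)\le\pi-\theta(b)=\int_b^\infty\theta'(v)\,dv\le(B+4)\,\theta'(b).$$
The resulting bound on $\sin\theta(b)$ also holds for $b<0$, by symmetry.

Let $Q_m$ be the Legendre polynomial with $Q_m(1)=1$. Using the symmetry of the nodes and then exactness,
$$\frac{\sum_ic_i}{B+4}\le\sum_i\frac{\lambda_i}{1-x_i^2}=\sum_i\frac{\lambda_i}{1-x_i}=\int_{-1}^1\frac{1-Q_m(x)}{1-x}\,dx.$$
On $[-1,1]$ we have $|Q_m|\le1$ and $|Q_m'|\le m^2$. The integral is therefore at most $\int_0^2\min\{m^2,2/t\}\,dt=2+4\ln m$. ∎

### A.3 Proof of Theorem 1

Write $g(y^{(n)})=\bar{\mathbf w}^\top\phi_n+e_n+\chi_n$, where $\chi_n$ is centered given the past and $\tau^{(n)}$. By Lemma 2, $|e_n|\le\varepsilon_K$ and $\chi_n$ is conditionally $G/2$-sub-Gaussian.

Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-1/N$ and for all $n$,
$$\Big\|\sum_{i<n}\chi_i\phi_i\Big\|_{\Sigma_n^{-1}}^2\le\frac{G^2}4\big(\ln\det\Sigma_n+2\ln N\big).$$
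We also have $\det\Sigma_n\le(1+N)^d$ and $\|\bar{\mathbf w}\|_2\le B\sqrt d$, and
$$\Big\|\sum_{i<n}e_i\phi_i\Big\|_{\Sigma_n^{-1}}\le\Big(\sum_{i<n}e_i^2\Big)^{1/2}\le\varepsilon_K\sqrt N.$$
On this event $\|\widehat{\mathbf w}_n-\bar{\mathbf w}\|_{\Sigma_n}\le\beta$. Since $\beta\ge B$, it follows that for all $\tau$,
$$0\le\overline R_n(\tau)-R(\tau)\le2\beta\min\{1,\|\phi(\tau)\|_{\Sigma_n^{-1}}\}.\tag{5}$$

An empirical distribution of $m$ samples on $\mathcal S$ has $\ell_1$ error at least $x$ with probability at most $2^{|\mathcal S|}e^{-mx^2/2}$ (Weissman et al., 2003). A union bound over $(s,a)$ and $m\le HN$ shows that $\mathbb P\in\mathcal P_n$ for all $n$ with probability at least $1-1/N$. Episodes in which this or (5) fails contribute at most $4B$ to the expected regret.

In every other episode, optimism bounds the regret by
$$\mathbb E^{\pi^{(n)},\mathbb P}[\overline R_n-R]+\Big(\mathbb E^{\pi^{(n)},\mathbb P_n}[\overline R_n]-\mathbb E^{\pi^{(n)},\mathbb P}[\overline R_n]\Big).$$
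For the first term, use (5), Cauchy–Schwarz, and the elliptical potential inequality
$$\sum_n\min\{1,\|\phi_n\|^2_{\Sigma_n^{-1}}\}\le2\ln\det\Sigma_{N+1}\le2d\ln(1+N).$$
Its expected sum is at most $2\beta\sqrt{2dN\ln(1+N)}$.

The second term is zero when the transitions are known. Otherwise, couple the two trajectories until their first differing transition. This is valid for history-dependent policies, and it bounds the term by
$$2B\,\mathbb E^{\pi^{(n)},\mathbb P}\sum_{t<H}\min\Big\{1,\frac{\iota}{\sqrt{m_n(s_t,a_t)}}\Big\}.$$
For each $(s,a)$, at most $2H$ visits occur in episodes that start with $m_n(s,a)<H$. In any other episode, the $i$th visit overall has $m_n(s,a)\ge i/2$. Summing over visits and applying Cauchy–Schwarz gives a total of at most
$$2B\big(2|\mathcal S||\mathcal A|H+3\iota\sqrt{|\mathcal S||\mathcal A|HN}\big).\qquad∎$$

### A.4 Proof of Lemma 3

Constants here depend only on $B$ and $L$. Every $\psi\in\mathcal V$ has the form $c_0+\sum_{i<K}c_i\sigma(u-b_i)$, with coefficients of arbitrary sign.

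Whitney's theorem (1957) gives a polynomial $P$ of degree below $L$ with
$$\|\psi-P\|_\infty\le\delta:=C\,\omega_L(\psi)\quad\text{on }[-B,B].$$
Since $\operatorname{osc}\psi\le2\delta+\operatorname{osc}P$, it suffices to bound $\operatorname{osc}P$. We may assume that $P$ is nonconstant. Then the polynomial $J$ in (4) is nonzero and has degree at most $L-2$.

Each cosine coefficient of $\psi-P$, as a function of $\vartheta$, is at most $2\delta$ in absolute value. By (4),
$$|\mathcal L(\sin j\,\cdot)|\le\delta\sinh(j\mu).$$

**A test function.** Let
$$T(t)=c\,\sin t\,\prod_{i<K}\big(\cos t-\cos\theta(b_i)\big)^2\prod_{\alpha}\big(\cos t-\cos\theta(\alpha)\big),$$
where $\alpha$ runs over the real zeros of $J$ with multiplicity, and $c$ is chosen so that $\|T\|_\infty=1$. This is a sine polynomial of degree at most $D=2K+L-3$, and its coefficients are at most $2$ in absolute value.

By construction, $T(\theta(b_i))=0$ for every $i$, and $J(b)T(\theta(b))$ does not change sign. Therefore
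$$\int_{\mathbb R}|J(b)|\,|T(\theta(b))|\,\theta'(b)\,db=|\mathcal L(T)|\le D\,\delta\,e^{D\mu}.\tag{6}$$

**Bounding the integral from below.** By Bernstein's inequality, $|T'|\le D$. Since $T(0)=T(\pi)=0$, we have $|T|\ge\frac12$ on a subinterval of $(0,\pi)$ of length $1/D$.

Factor $J(b)=J_0\prod_\alpha(b-\alpha)$ over all complex zeros, and set $\|J\|=|J_0|\prod_\alpha(1+|\alpha|)$. Choose $C_0\ge1$ with $\theta'(b)\le C_0/(1+|b|)$, and put $s=1/(8C_0LD)$.

For each zero $\alpha$, the set $\{b\in\mathbb R:|b-\alpha|\le s(1+|\alpha|)\}$ has length at most $2s(1+|\alpha|)$. On this set, $1+|b|\ge(1+|\alpha|)/2$. Its image under $\theta$ therefore has length at most $4C_0s$, and all these images together have length at most $1/(2D)$.

Outside these sets, $|J|\ge s^{L-2}\|J\|$. So the left side of (6) is at least $s^{L-2}\|J\|/(4D)$, which gives
$$\|J\|\le C\,D^Le^{D\mu}\delta\le C'K^Le^{\gamma K}\delta.$$
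Finally, $|J(b)|\le\|J\|(1+|b|)^L$. Hence $|P'(u)|=|\mathbb E[J(u-\xi)]|\le C''\|J\|$ on $[-B,B]$, which bounds $\operatorname{osc}P$ as required. ∎

### A.5 Proof of Lemma 4

**The MDP.** There is one state, the actions are $\pm1$, and $H=Lk$. A trajectory is thus a point $x\in\{\pm1\}^H$. The features are all multilinear monomials of degree at most $k$, padded with zeros. There are $\sum_{j\le k}\binom Hj\le(eL)^k\le d$ such monomials. Every function of degree at most $k$ with values in $[-B,B]$ is the utility of a valid rater.

Fix a hidden $z\in\{\pm1\}^H$, and let $t(x)=\langle x,z\rangle/H$. Split the coordinates into $L$ blocks of size $k$, and let $s_\ell(x)$ be the Hamming distance from $x$ to $z$ on block $\ell$. Call $s(x)=(s_1(x),\dots,s_L(x))$ the *profile* of $x$. There are $M=(k+1)^L$ profiles. The profile determines $t(x)$, and we write $t_s$ for the value belonging to profile $s$.

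**The majority.** With probability $1-\eta$, the rater has utility
$$u(x)=u_0+h\,t(x)^k,\qquad u_0\sim\mathrm{Unif}[-B/2,B/2].$$
This is a valid rater. Its score distribution at $x$ is $\bar q+D(t(x))$, where
$$\bar q=\mathbb E[q(u_0)],\qquad D(t)=\mathbb E[q(u_0+ht^k)]-\bar q.$$

The laws of $u_0$ and $u_0+ht^k$ are at total variation distance $h|t|^k/B$. So for $|t|\le r$ and every $g\in\mathbb R^K$,
$$g^\top D(t)\le\frac{hr^k}B\operatorname{osc}(g^\top q)\le\frac{hr^k\Lambda_L(q)}B\,\omega_L(g^\top q).$$
Let $\mathcal C$ be the convex hull of the vectors $\pm\Delta_a^Lq(b)$ with $-B\le b\le b+La\le B$. This set is compact and symmetric, and its support function is $g\mapsto\omega_L(g^\top q)$. By the separating hyperplane theorem, $D(t)\in(hr^k\Lambda_L(q)/B)\,\mathcal C$ whenever $|t|\le r$.

For each profile $s$, define
$$v_s=-\frac{(1-\eta)M2^L}{\eta}\,D(t_s)\,\mathbf 1\{|t_s|\le r\}.$$
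The first condition in (3) gives $v_s\in\mathcal C$. Hence there is a finitely supported law $\Gamma_s$ on triples $(b,a,\varsigma)$, with $\varsigma=\pm1$, such that
$$v_s=\mathbb E_{\Gamma_s}[\varsigma\,\Delta_a^Lq(b)].$$
These laws do not depend on $z$.

**The minority.** With probability $\eta$, generate a rater in three steps.

1. Draw a profile $s$ uniformly, and then draw $(b,a,\varsigma)\sim\Gamma_s$.
2. Draw tables $c_1,\dots,c_L:\{0,\dots,k\}\to\{0,1\}$ uniformly, subject to the single constraint $(-1)^{L-\sum_\ell c_\ell(s_\ell)}=\varsigma$.
3. Set $u(x)=b+a\sum_{\ell=1}^Lc_\ell(s_\ell(x))$.

Each summand depends on only $k$ coordinates, and $u(x)\in[b,b+La]$. So this rater is valid too.

Condition on $(s,b,a,\varsigma)$, and consider the $L$ bits $c_\ell(s_\ell(x))$. If $s(x)\ne s$, at most $L-1$ of them appear in the constraint, so they are independent and fair. If $s(x)=s$, their density with respect to the uniform law is $1+\varsigma(-1)^{L-\sum_\ell c_\ell(s_\ell)}$. Therefore
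$$\mathbb E[q(u(x))\mid s,b,a,\varsigma]=2^{-L}\sum_{j=0}^L\binom Ljq(b+ja)+\mathbf 1\{s(x)=s\}\,2^{-L}\varsigma\,\Delta_a^Lq(b).\tag{7}$$
In both cases each individual bit is fair, because $L\ge2$. The minority's average utility is thus constant in $x$, and
$$R(x)=\text{const}+(1-\eta)\,h\,t(x)^k.$$

**Exact cancellation.** Average (7) over $(s,b,a,\varsigma)$ and add the majority's contribution. The score distribution at $x$ is
$$p_0+(1-\eta)D(t(x))+\frac{\eta}{M2^L}\,v_{s(x)}=p_0+(1-\eta)D(t(x))\,\mathbf 1\{|t(x)|>r\},\tag{8}$$
where the distribution $p_0$ depends on neither $x$ nor $z$.

**Regret.** Draw $z$ uniformly. Consider a reference experiment in which every score is an independent draw from $p_0$. In that experiment, the learner's trajectories are independent of $z$. By Hoeffding's inequality and (3), the probability that any of them has $|t|>r$ is at most $2Ne^{-r^2H/2}\le\frac12$.

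By (8), the true experiment can be coupled to agree with the reference experiment until such a trajectory is played. So with probability at least $\frac12$, all $N$ trajectories have $|t|\le r$. The reward is maximized at $z$, and each of these trajectories falls short by at least $(1-\eta)h(1-r^k)\ge h/4$. Hence some $z$ gives expected regret at least $hN/8$. ∎

### A.6 Proof of Theorem 2

**Upper bound.** Run Algorithm 1 with $K'=\min\{K,\,2+\lceil\gamma^{-1}\ln N\rceil\}$ levels, repeating a threshold if $K'<K$. Then $G\le C_B\ln N$ and $\varepsilon_{K'}\le C_B(e^{-\gamma K}+1/N)$. Theorem 1 and the trivial bound $\mathcal{CR}(N)\le2BN$ give the claim.

**Lower bound.** We have $\Psi\le\Psi_1+\Psi_2$, where
$$\Psi_1=\min\{N,d\sqrt N\},\qquad\Psi_2=N\min\{1,\sqrt d\,e^{-\gamma K}\}.$$
It suffices to prove the bound for each term. In every instance below, the MDP and features do not depend on the scale.

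*Step 1: the statistical term.* Take one state, actions $\pm1$, horizon $d$, and the action sequence as the feature vector. Use a single rater $\mathbf w\in\{\pm\Delta\}^d$, with $\Delta=\min\{B/d,(2N)^{-1/2}\}$.

The negative logarithm of the logistic density has second derivative at most $\frac12$. A shift by $2\Delta$ therefore has Kullback–Leibler divergence at most $\Delta^2$, and quantizing cannot increase it. Flipping one coordinate of $\mathbf w$ thus changes the law of the whole interaction by at most $\frac12$ in total variation, by Pinsker's inequality.

For uniformly random $\mathbf w$, each action then has the wrong sign with probability at least $\frac14$, at a cost of $2\Delta$. Hence $\mathcal R^\star\ge\Delta dN/2\ge c_B\Psi_1$.

*Step 2: a bound for all $N$.* Fix a scale, and let $E=\inf_{\psi\in\mathcal V}\sup_{|u|\le B}|\psi(u)-u|$. If $\psi$ is within $\epsilon$ of the identity, then $\operatorname{osc}\psi\ge2B-2\epsilon$ and $\omega_2(\psi)\le4\epsilon$. So $E\ge B/(1+2\Lambda_2(q))$.

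By the Hahn–Banach and Riesz theorems, some signed measure of norm one on $[-B,B]$ annihilates $\mathcal V$ and integrates $u$ to $E$. Since $\mathcal V$ contains the constants, this measure equals $(\nu_+-\nu_-)/2$ for probability measures $\nu_\pm$. These two laws produce the same score distribution, and their means differ by $2E$.

Take a one-step problem with two actions whose features are two standard basis vectors. The populations $\nu_+\otimes\nu_-$ and $\nu_-\otimes\nu_+$ are indistinguishable, and their expected regrets sum to $2EN$. Lemma 3 now gives
$$\mathcal R^\star\ge c_B\,K^{-2}e^{-\gamma K}N.\tag{9}$$

*Step 3: the factor $\sqrt d$.* We may assume $\zeta\le\frac12$. We may also assume $d\le\sqrt N$ and $K\le\gamma^{-1}\ln N$, since otherwise $\Psi_2\le\Psi_1$. Choose $L=L(\zeta)$ with
$$eL\ge16\qquad\text{and}\qquad(eL)^\zeta\ge\frac{6e}\zeta\ln(eL).$$
If $d<eL$ or $d\le N^\zeta$, then $\sqrt d\,K^2\le C_{B,\zeta}N^\zeta$, and (9) suffices.

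Otherwise $d\ge eL$ and $N<d^{1/\zeta}$. Put
$$k=\Big\lfloor\frac{\ln d}{\ln(eL)}\Big\rfloor\ge1,\qquad r=(eL)^{-(1-\zeta)/2}\le\tfrac12.$$
Since $\ln d\le2k\ln(eL)$,
$$\ln(4N)\le\frac{3k}\zeta\ln(eL)\le\frac{k(eL)^\zeta}{2e}=\frac{r^2Lk}2.$$
This is the second condition in (3). Also, $r^{-k}\ge(d/(eL))^{(1-\zeta)/2}$. By Lemma 3, the first condition holds for every scale if we take
$$h=B\min\Big\{\frac12,\ \frac{\eta\,(d/(eL))^{(1-\zeta)/2}\,e^{-\gamma K}}{C_{B,L}\,(2k+2)^LK^L}\Big\}.\tag{10}$$

Set $\eta=\frac12$. Both $k$ and $K$ are $O_B(\ln N)$, and $d^{\zeta/2}\le N^{\zeta/4}$. Hence $h\ge c_{B,\zeta}N^{-\zeta}\min\{1,\sqrt d\,e^{-\gamma K}\}$. Lemma 4 gives $\mathcal R^\star\ge hN/8$, which completes the proof. ∎

### A.7 Proof of Corollary 1

(a) Let $K_0=\gamma^{-1}\ln(\sqrt d/\varepsilon)$, and fix $\delta\in(0,1)$. If $K\ge(1+\delta)K_0$, then $\Psi/N\le d^{1-p/2}+\varepsilon d^{-\delta/2}$. The upper bound in Theorem 2 is then below $\varepsilon N$ for large $d$.

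If $K\le(1-\delta)K_0$, then $\Psi/N\ge\varepsilon\,d^{\min\{a,\delta/2\}}$. Choose $\zeta<\min\{a,\delta/2\}/p$. The lower bound in Theorem 2 then exceeds $\varepsilon N$ for large $d$.

(b) Choose $\zeta<\min\{\delta,1/p,1/2\}$, and take $L$, $k$ and $r$ as in Step 3. The verification of (3) there used only $d\ge eL$ and $N<d^{1/\zeta}$, and both hold for large $d$. The second entry of the minimum in (10) is at least $d^{(\delta-\zeta)/2-o(1)}$, which tends to infinity. So $h=B/2$ for large $d$, and Lemma 4 gives regret at least $BN/16$ with a population of the stated form. ∎
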